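# The Subgroup Generated by the Spectrum of a Boolean Function over an Abelian Group, and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a subgroup can be generated by the Fourier support of a Boolean function with at most $m$ nonzero Fourier coefficients, on a finite Abelian group with at most $k$ invariant factors. Writing $M_k(m)$ for the largest possible order, we prove that for $k\le m^{1/8-\epsilon}$,

$$\log M_k(m)\sim\bigl(c_k\,m\log^2(m/k^2)\bigr)^{1/3},\qquad c_k=\begin{cases}k/3&k\text{ even},\\ k/3-1/12&k\text{ odd}.\end{cases}$$

For all $k$, we determine $\log M_k(m)$ up to a polylogarithmic factor. This extends the square root bound on Fourier dimension from the cube to every finite Abelian group.

As applications, we obtain the sharp constant in the exponent for the longest period of a 0/1 linear recurrence and for the cost of determinizing unary unambiguous automata. We also find the least rank, asymptotically, of a 0/1 circulant with distinct rows and of a primitive cyclic CM type.

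**Keywords:** Abelian groups, Boolean functions, circulant matrices, CM types, Fourier dimension, Fourier sparsity, invariant factors, unambiguous automata.

## 1 Introduction

A function on a finite Abelian group is easy to sample when its Fourier support, or *spectrum*, lies in a small subgroup $Q$. Sitharam and Straney [12] construct a set of $|Q|$ points that determines all such functions, and show that the Boolean ones form a class of VC-dimension exactly $|Q|$. Their running time depends on $|Q|$ and on the number $k$ of invariant factors of the domain, among other parameters.

Usually, however, one knows the number $m$ of nonzero Fourier coefficients, and the spectrum is not a subgroup. To use the method one must pass to the subgroup that the spectrum generates. *How large can this subgroup be, in terms of $m$ and $k$?* Equivalently, how many distinct translates can a Boolean function have if its translates span a space of dimension at most $m$? We call the answer $M_k(m)$.

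On the cube $\mathbb Z_2^n$, Sanyal [11] proved $\log|Q|=O(\sqrt m\log m)$, and the address function attains $\sqrt m$. For general Abelian groups, [1] studies the size and granularity of the coefficients of sparse Boolean functions. For cyclic groups, $m$ is the rank of a circulant matrix, and such ranks were studied for a given order by Ingleton [2].

Two earlier approaches bear on the growth of $M_1(m)$. The first uses only that the function is rational-valued. It gives $\log|Q|\le(1+o(1))\sqrt{m\log m}$, the bound for torsion elements of $GL_m(\mathbb Z)$ [6], which cannot be improved without using Booleanness. The second is Okhotin's [9]. He found the order of growth $(m\log^2m)^{1/3}$, without the constant, for functions given by unary unambiguous automata with $m$ states. These are disjoint unions of residue classes whose moduli sum to at most $m$. His lower bound applies to our problem, but his upper bound needs such a representation, which a sparse spectrum does not supply.

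Our first main result (Theorem 14, Subsection 3.1) is the asymptotic formula in the abstract. For cyclic groups it reads

$$\log M_1(m)\sim\bigl(\tfrac14\,m\log^2m\bigr)^{1/3}.$$

The parity of $k$ enters because the carry in the addition of two residues modulo $p$ is a Boolean function of two variables with only $3p-2$ Fourier coefficients. We show that no function of more variables does better.

Our second main result (Theorem 16, Subsection 3.2) holds for all finite Abelian groups. If $r_p$ is the $p$-rank of $Q$, then

$$\sum_p r_p\sqrt p=O(\sqrt m\log^3m).$$

It follows that $\log M_k(m)$ is $(m\min\{k,\sqrt m\})^{1/3}$ up to a factor $O(\log^4m)$. On $\mathbb Z_p^n$ we bound the Fourier dimension by $O(\sqrt{m/p}\,\log^{3/2}m)$ with an absolute constant. For $p=2$ this is weaker than [11] by a factor $\sqrt{\log m}$; the gain is the correct dependence on $p$.

The proofs borrow several ideas. Applying the uncertainty principle to random cosets, and the iteration in Theorem 15, come from [11]. Lemma 4 adapts the junta argument of Nisan and Szegedy [8]. Lemma 7 adapts Wang's secant cover lemma [15]. Lemma 8 uses the observation of Tsang, Wong, Xie and Zhang [14] that a constant restriction forces characters to collide. Our construction refines Okhotin's by using unequal address classes and the carry function, which is affinely equivalent to the triangle of Kiss and Somlai [4].

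**Organization.** Section 2 contains notation and lemmas on restrictions. The two main results are proved in Section 3. Applications and open problems are in Section 4.

## 2 Preliminaries and basic lemmas

Boolean means $\{0,1\}$-valued, logarithms are natural, $p$ and $q$ are primes, and $m\ge3$. We write the dual group $\hat G$ additively, with $\chi_\gamma$ the character indexed by $\gamma$.

Throughout, $f$ is a Boolean function on $G$ with spectrum $T=\operatorname{spt}\hat f$, where $|T|\le m$, and $Q=\langle T\rangle$. The annihilator $Q^\perp$ is the group of periods of $f$. Passing to $G/Q^\perp$ does not increase the number of invariant factors, so in upper bounds we assume $\hat G=Q$. We write $Q_p$ for the Sylow $p$-subgroup and put $r_p=\dim_{\mathbb F_p}Q/pQ$. If $G$ has at most $k$ invariant factors, then $r_p\le k$. For $A\le Q$, the image of $T$ in $Q/A$ is denoted $T/A$.

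Applying Galois automorphisms to the Fourier coefficients gives the following.

**Observation 1.** *If $\gamma\in T$, then every generator of $\langle\gamma\rangle$ is in $T$. The same holds in $T/A$. Hence $\varphi(\operatorname{ord}\gamma)\le m$. In particular, $\operatorname{ord}\gamma$ has at most $1+\log_2m$ distinct prime factors, every prime power dividing it is at most $2m$, and $|Q_p|\le(2m)^{r_p}$.*

**Fact 2.**

1. *(Uncertainty principle; see [13].) A nonzero function with at most $s$ nonzero Fourier coefficients is nonzero on at least a $1/s$ fraction of its domain.*
2. *([8].) If $F:\{0,1\}^n\to\{0,1\}$ has real degree at most $d$, then at any point, at most $2d^2$ single-coordinate flips change the value of $F$.*
3. *(Prime number theorem.) $\sum_{p\le X}\log p\sim X$ and $\sum_{p\le X}\sqrt p\sim\frac23X^{3/2}/\log X$.*

Given $A\le Q$ and $b\in G$, define $f_b(h)=f(b+h)$ for $h\in A^\perp$. The dual of $A^\perp$ is $Q/A$. All probabilities refer to a uniformly random $b\in G$.

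**Lemma 3.** *The spectrum of $f_b$ lies in $T/A$. For each coset $\xi\in T/A$,*
$$\Pr[\hat f_b(\xi)\ne0]\ge1/|T\cap\xi|.$$

*Proof.* We have $\hat f_b(\xi)=\sum_{\gamma\in T\cap\xi}\hat f(\gamma)\chi_\gamma(b)$. Apply Fact 2(1) to this function of $b$. □

For a set $I$ of primes, let $A_I$ consist of the elements of $Q$ whose order has no prime factor in $I$. Then $G_I=A_I^\perp$ is the sum of the Sylow subgroups of $G$ for the primes in $I$. Put

$$s_I=|T\setminus A_I|,\qquad t_I=|(T/A_I)\setminus\{0\}|,\qquad \delta_I=\Pr[f\text{ is nonconstant on }b+G_I].$$

When $I=\{p\}$ we use the subscript $p$.

**Lemma 4.** *Let $\mathcal I$ be a family of disjoint sets of primes. Suppose the order of each element of $T$ has prime factors in at most $\omega$ of these sets. Then*
$$\sum_{I\in\mathcal I}\sqrt{t_I}\le\sum_{I\in\mathcal I}\sqrt{\delta_Is_I}\le\sqrt{2\omega^3m}.$$

*Proof.* By Lemma 3, each nonzero coset in $T/A_I$ contains at least $1/\delta_I$ elements of $T$. Thus $t_I\le\delta_Is_I$.

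Fix $b$, and let $I_1,\dots,I_n$ be the sets in $\mathcal I$ for which $f$ is nonconstant on $b+G_{I_j}$. Choose $h_j\in G_{I_j}$ with $f(b+h_j)\ne f(b)$. For $z\in\{0,1\}^n$,

$$f\Bigl(b+\sum_jz_jh_j\Bigr)=\sum_{\gamma\in T}\hat f(\gamma)\chi_\gamma(b)\prod_j\bigl(1+z_j(\chi_\gamma(h_j)-1)\bigr).$$

Each product has at most $\omega$ nonconstant factors, so Fact 2(2) gives $n\le2\omega^2$. Averaging over $b$ gives $\sum\delta_I\le2\omega^2$. Since $\sum s_I\le\omega m$, Cauchy–Schwarz completes the proof. □

### 2.1 Stable Sets of Lines over $\mathbb F_p$

A *line* in a vector space $V$ over $\mathbb F_p$ is a one-dimensional subspace. For a set $\mathcal L$ of lines and a subspace $B$, let $\mathcal L/B$ be the set of lines of $V/B$ that are images of members of $\mathcal L$.

**Definition 5.** The set $\mathcal L$ is *$\Phi$-stable* if $|\mathcal L|-|\mathcal L/B|\le\Phi\dim B$ for every subspace $B$. A line $L\in\mathcal L$ is *isolated modulo $B$* if $L\not\le B$ and no other member of $\mathcal L$ has the same image in $V/B$.

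**Observation 6.** *Let $\mathcal L$ be nonempty and $\Phi$-stable. Then $\Phi\ge1$, every subset of $\mathcal L$ is $\Phi$-stable, and at most $2\Phi\dim B$ members are not isolated modulo $B$.*

For the first assertion take $B\in\mathcal L$. For the second, note that deleting a line cannot increase $|\mathcal L|-|\mathcal L/B|$. For the third, a line inside $B$ contributes 1 to this difference, and a class of $n\ge2$ lines with a common image contributes $n-1\ge n/2$.

Let $g$ be a Boolean function on a vector space with dual $V$. A line of $V$ is *active* for $g$ if $\hat g$ is nonzero at one of its nonzero points, and hence at all of them. Choose a generator $\lambda_L$ of each active line, viewed as a linear form. Grouping the Fourier expansion by lines gives

$$g(x)=\mu+\sum_{L\text{ active}}g_L(\lambda_L(x)),\tag{1}$$

where $\mu$ is the mean of $g$ and each $g_L:\mathbb F_p\to\mathbb R$ is nonzero with mean zero.

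The next lemma follows the proof of [15, Lemma 2.2], with stability in place of a bound on the number of active lines.

**Lemma 7.** *Suppose the active lines of $g$ form a $\Phi$-stable set, where $2\Phi^2\le p$. Then the plane spanned by any two active lines contains a third.*

*Proof.* Suppose $P=L_1+L_2$ contains only the active lines $L_1$ and $L_2$. Let $L_0$ be one of its other $p-1$ lines. Write a generator of $L_0$ as $\xi=\xi_1+\xi_2$ with $0\ne\xi_i\in L_i$. Since $g^2=g$,

$$0=\hat g(\xi)=\sum_\alpha\hat g(\alpha)\hat g(\xi-\alpha).$$

The terms with $\alpha\in P$ sum to $2\hat g(\xi_1)\hat g(\xi_2)\ne0$, so some term with $\alpha\notin P$ is nonzero. The lines through $\alpha$ and $\xi-\alpha$ are then distinct and active, and they have the same image modulo $P$. Their span meets $P$ exactly in $L_0$. Hence at least $p-1$ pairs of active lines outside $P$ have a common image.

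Group the active lines outside $P$ by image, into classes of sizes $n_i$, and put $N=\sum(n_i-1)$. Stability gives $N+2\le2\Phi$. Therefore

$$p-1\le\sum_i\binom{n_i}2\le\frac{N(N+1)}2\le(\Phi-1)(2\Phi-1)\le2\Phi^2-2,$$

a contradiction. □

**Lemma 8.** *If $g$ has at most $m$ nonzero Fourier coefficients and its set $\mathcal L$ of active lines is $\Phi$-stable, then $|\mathcal L|\le28\,\Phi^2\log m$.*

*Proof.* Assume $g$ is nonconstant. We use the following consequence of (1).

(∗) If $L$ is isolated modulo $B$, then passing from a coset of $B^\perp$ to its hyperplane $\lambda_L=t$ changes the mean of $g$ by exactly $g_L(t)$.

Indeed, every other summand is either constant on the coset or has mean zero both before and after.

*Claim: On some affine hyperplane, $g$ has mean at most $(1-\frac1{3\Phi})\mu$.*

Put $u_L=\max g_L$ and $v_L=-\min g_L$. List the numbers $u_L$ as $u_1\ge\dots\ge u_n$, and let $N=\lceil2\Phi\rceil\le3\Phi$. Start with the whole space and $B=0$. When $\dim B=j$ and $jN+1\le n$, one of the first $jN+1$ lines, say $L$, is isolated modulo $B$. By (∗), we may replace $B$ by $B+L$ and pass to a subcoset on which the mean is larger by at least $u_{jN+1}$. The mean never exceeds 1, so

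$$\sum_Lu_L\le N\sum_ju_{jN+1}\le3\Phi(1-\mu).$$

Averaging $(u_L-g_L)(g_L+v_L)\ge0$ gives $\mathbb E\,g_L^2\le u_Lv_L$. By Parseval's identity,

$$\mu(1-\mu)\le\sum_Lu_Lv_L\le3\Phi(1-\mu)\max_Lv_L.$$

Thus some $v_L\ge\mu/(3\Phi)$, and (∗) with $B=0$ proves the Claim.

Now start again with $B=0$. As long as $g$ is nonconstant on the current coset of $B^\perp$, make one of two moves.

1. If $\mathcal L/B$ is $2\Phi$-stable, then so is the set of active lines of the restriction. Use the Claim to pass to a hyperplane, multiplying the mean by at most $1-1/(6\Phi)$.
2. Otherwise, enlarge $B$ by some number $j\ge1$ of dimensions so that $|\mathcal L/B|$ falls by more than $2\Phi j$. Pass to a subcoset on which the mean is no larger.

Let $j_1$ and $j_2$ be the total dimensions added by the two kinds of move. A nonconstant restriction has mean at least $1/m$ by Fact 2(1), so $j_1\le1+6\Phi\log m\le7\Phi\log m$. Stability of $\mathcal L$ gives $2\Phi j_2\le\Phi(j_1+j_2)$, so $j_2\le j_1$.

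The final restriction is constant, so by (∗) no line is isolated. Observation 6 now gives $|\mathcal L|\le2\Phi(j_1+j_2)\le28\Phi^2\log m$. □

## 3 Subgroups generated by few Fourier coefficients

**Definition 9.** $M_k(m)$ is the maximum of $|\langle\operatorname{spt}\hat f\rangle|$ over all Boolean functions $f$ with $|\operatorname{spt}\hat f|\le m$, on finite Abelian groups with at most $k$ invariant factors.

The maximum is finite by Observation 1. Both upper bounds examine one prime at a time. If $pQ\le A\le Q$, then $Q/A$ and $A^\perp\le G_p$ are dual vector spaces over $\mathbb F_p$. Let $\mathcal L_A$ be the set of lines through the nonzero points of $T/A$. These lines span $Q/A$ and include the active lines of every $f_b$. For $L\in\mathcal L_A$, let $\pi(L)>0$ be the probability that $L$ is active for $f_b$. Applying Lemma 3 to the $p-1$ nonzero points of each line gives the following.

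**Observation 10.** *For $pQ\le A\le Q$, we have $\Pr[f_b\text{ is nonconstant}]\le\delta_p$ and*
$$\sum_{L\in\mathcal L_A}\frac1{\pi(L)}\le\frac{s_p}{p-1}.$$

### 3.1 Few Invariant Factors

Write $k=2a+e$ with $e\in\{0,1\}$, and put

$$\kappa=\tfrac83a+e=4c_k,\qquad X=\Bigl(\frac{m\log^2(m/k^2)}{4\kappa^2}\Bigr)^{1/3}.$$

Our goal is $\log M_k(m)\sim\kappa X$. As $m/k^2\to\infty$ we have $\log X\sim\frac13\log(m/k^2)$, and hence

$$\frac{2\kappa X^{3/2}}{3\log X}\sim\sqrt m.\tag{2}$$

We start with the construction.

**Theorem 11.** *As $m/k^2\to\infty$, we have $\log M_k(m)\ge(1-o(1))\kappa X$. The groups attaining this bound can be taken of odd order.*

*Proof.* Fix $0<\eta<1$ and an odd $K\ge3$ with $\frac{K+2}{K-1}(1-\eta)^3<1$. Put $Y=(1-\eta)X$. Form a list of Boolean functions $g_j$ on groups $H_j$, with weights $\tau_j$, as follows.

- For each prime $3K<p\le4Y/3$, take $a$ copies of the carry function $(\bar u+\bar v-\overline{u+v})/p$ on $\mathbb Z_p^2$, with weight $3p$. Bars denote least nonnegative residues.
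- For each prime $3K<p\le Y$, take $e$ copies of the indicator of 0 on $\mathbb Z_p$, with weight $p$.

The spectrum of the carry function is a union of three lines. So each $g_j$ has at most $\tau_j$ nonzero coefficients and no nonzero period. By Fact 2(3) and (2), using $\sqrt3\,(4/3)^{3/2}=8/3$,

$$\sum_j\log|H_j|\sim\kappa Y,\qquad W:=\sum_j\sqrt{\tau_j}\sim(1-\eta)^{3/2}\sqrt m.$$

We give each $g_j$ a residue class as its address. Call $K^2v3^i$ an *admissible modulus of type $v$*, where $i\ge0$ and $v$ is one of the $K$ odd integers in $[K,3K)$. Every real number at least $K^3$ can be rounded up to an admissible modulus by a factor at most $1+2/K$.

The numbers $W/\sqrt{\tau_j}$ tend to infinity uniformly, since $\tau_j\le4Y$. Let $d_j$ be the least admissible modulus that is at least $\frac K{K-1}W/\sqrt{\tau_j}$. For large $m/k^2$,

$$\sum_j\frac1{d_j}\le1-\frac1K,\qquad\sum_jd_j\tau_j\le\frac{K+2}{K-1}W^2\le m-1.\tag{3}$$

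Reserve $\lceil K^2\sum_{d_j\text{ of type }v}1/d_j\rceil$ classes modulo $K^2$ for type $v$. By (3), this uses at most $K^2$ classes in all. The moduli of one type form a divisibility chain. Treating them in increasing order, the unused reserved part is always a nonempty union of classes for the next modulus. We thus obtain pairwise disjoint residue classes $R_j$ modulo $d_j$.

Let $D=\operatorname{lcm}_jd_j$ and define

$$f(z,(h_j)_j)=\sum_j1_{R_j}(z)\,g_j(h_j)\quad\text{on}\quad\mathbb Z_D\oplus\bigoplus_jH_j.$$

This function is Boolean, and by (3) it has fewer than $m$ nonzero coefficients. The prime factors of $D$ are odd and less than $3K$, so the group has odd order and at most $k$ invariant factors. No nonzero element of $\bigoplus H_j$ is a period of $f$, so $|Q|\ge\prod|H_j|$. Finally let $\eta\to0$. □

The construction pays $\sqrt{3p}$ out of a budget of $\sqrt m$ for two copies of $\mathbb Z_p$, and $\sqrt p$ for one. Accordingly, define

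$$\sigma(2i+j)=\sqrt3\,i+j\qquad(i\ge0,\ j\in\{0,1\}).$$

The next lemma shows that these prices cannot be lowered, even when different restrictions share lines.

**Lemma 12.** *Let $p$ be odd, $pQ\le A\le Q$ and $r=\dim Q/A$. If $\mathcal L_A$ is $\Phi$-stable with $2\Phi^2\le p$, then*
$$\sigma(r)\sqrt{p-1}\le\sqrt{\delta_ps_p}.$$

*Proof.* Lemma 7 applies to every $f_b$. Choose $L_1,\dots,L_r\in\mathcal L_A$ in turn, with $L_i$ maximizing $\pi$ among the lines outside $L_1+\dots+L_{i-1}$. The numbers $\pi_i=\pi(L_i)$ are nonincreasing. Use these lines as coordinate axes, and let $I(L)\subseteq\{1,\dots,r\}$ be the support of a generator of $L$.

A line $L\in\mathcal L_A$ was a candidate at step $\max I(L)$, so $\pi(L)\le\pi_i$ for every $i\in I(L)$. By Observation 10,

$$\frac{s_p}{p-1}\ge\sum_i\frac{n_i}{\pi_i},\qquad\text{where}\quad n_i=\sum_{L\in\mathcal L_A:\ i\in I(L)}\frac1{|I(L)|}.$$

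Call $I$ a *face* if, for some $b$, all the $L_i$ with $i\in I$ are active for $f_b$. Let $w_i\ge1$ be the largest size of a face containing $i$. For each $b$, the sum of $1/w_i$ over the active axes is at most 1, and it is 0 when $f_b$ is constant. Hence $\delta_p\ge\sum_i\pi_i/w_i$. Put $\rho_i=n_i/w_i$. By Cauchy–Schwarz it suffices to prove

$$\sum_i\sqrt{\rho_i}\ge\sigma(r).\tag{4}$$

*Claim 1: $\rho_i\ge(2^{w_i}-1)/w_i^2\ge3/4$.*

Let $I$ be a face, witnessed by $b$. Every nonempty $J\subseteq I$ is the support of a line active for $f_b$. This follows by induction from Lemma 7, since a third line in the plane spanned by $L_j$ and a line of support $J\setminus\{j\}$ has support $J$. Taking $I\ni i$ of size $w_i$, we get

$$n_i\ge\sum_{i\in J\subseteq I}\frac1{|J|}=\frac{2^{w_i}-1}{w_i}.$$

*Claim 2: If $r$ is odd, then one $\rho_i$ is at least 1, or two of them are at least $8/9$.*

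If there is a face of size at least 4, its members have $\rho_i\ge15/16$ by Claim 1.

If all faces have size at most 2, the faces of size 2 form a graph on an odd number of vertices. So some vertex $i$ has degree different from 1. Degree 0 gives $w_i=1$, and degree at least 2 gives $n_i\ge2=w_i$. In both cases $\rho_i\ge1$.

In the remaining case a largest face has size 3, say $I=\{1,2,3\}$, witnessed by $b$. Suppose exactly seven lines supported in $I$ are active for $f_b$, one for each support. Scale the basis so that the line of full support is spanned by $u=e_1+e_2+e_3$. A third active line in the plane of $e_1$ and $u$ cannot have full support, so it is spanned by $e_2+e_3$. Likewise $e_1+e_2$ and $e_1+e_3$ span active lines. Their plane $x_1=x_2+x_3$ contains none of the other five lines, because $p$ is odd. This contradicts Lemma 7.

So some support $J\subseteq I$ occurs twice, and necessarily $|J|\ge2$. Each $i\in J$ has $n_i\ge7/3+1/3$ and $w_i=3$, so $\rho_i\ge8/9$. This proves Claim 2.

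Claim 1 gives (4) for even $r$. Since $2\sqrt{8/9}>1+\sqrt3/2$, the two claims together give it for odd $r$. □

We now combine the primes. After a few are discarded, the rest exclude one another exactly, as the addresses in Theorem 11 do.

**Theorem 13.** *Let $G$ have at most $k$ invariant factors, and let $y$ be a positive integer with $y^4>m$. There are integers $0\le r'_p\le k$ such that*
$$\sum_p\sigma(r'_p)\sqrt{p-1}\le\sqrt m\tag{5}$$
*and*
$$\log|Q|\le\sum_pr'_p\log p+\Bigl(ky+\frac{15k\sqrt m}y+\frac{9\sqrt{km}}{y^{3/4}}\Bigr)\log2m.\tag{6}$$

*Proof.* By Observation 1, the order of an element of $T$ has at most three prime factors greater than $y$. So Lemma 4 applies with $\omega=3$ to any family of disjoint sets of such primes.

Call a set $\{p,q\}$ of primes greater than $y$ *heavy* if $pq$ divides the order of some element of $T$. We allow $p=q$. A heavy set $I$ has $t_I\ge\varphi(pq)\ge y^2$. Choose a maximal family of disjoint heavy sets. By Lemma 4, its union contains at most $2\sqrt{54m}/y\le15\sqrt m/y$ primes.

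Call the remaining primes greater than $y$ *ordinary*; they are odd. By maximality, $Q_p$ is elementary Abelian for ordinary $p$, and no order of an element of $T$ is divisible by two ordinary primes. In particular $\sum_{p\text{ ordinary}}s_p\le m$.

For distinct ordinary $p,q$ and for $h\in G_p$, $h'\in G_q$, every character in $T$ is trivial on $h$ or on $h'$. Hence

$$f(b+h+h')=f(b+h)+f(b+h')-f(b).$$

If both $f(b+h)$ and $f(b+h')$ differed from $f(b)$, the right side would be $2$ or $-1$. So for each $b$, the function $f$ is nonconstant on $b+G_p$ for at most one ordinary $p$. Thus $\sum_{p\text{ ordinary}}\delta_p\le1$.

Put $\Phi=\sqrt{y/2}$. For each ordinary $p$, choose $A$ with $pQ\le A\le Q$ minimizing

$$|\mathcal L_A|+\Phi\dim(A/pQ),$$

and put $r'_p=\dim Q/A$. For all other primes put $r'_p=0$. Minimality makes $\mathcal L_A$ $\Phi$-stable. Lemma 12 and Cauchy–Schwarz now give (5).

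For ordinary $p$, comparing $A$ with $pQ$ gives $\Phi(r_p-r'_p)\le|\mathcal L_{pQ}|\le t_p/y$. Also $r_p-r'_p\le k$. Taking the geometric mean of the two bounds and applying Lemma 4,

$$\sum_{p\text{ ordinary}}(r_p-r'_p)\le\sqrt{\frac k{y\Phi}}\sum_{p\text{ ordinary}}\sqrt{t_p}\le\frac{9\sqrt{km}}{y^{3/4}}.$$

Each of these lost dimensions contributes at most $\log2m$ to $\log|Q|$. There are at most $y+15\sqrt m/y$ primes that are not ordinary, and each contributes at most $k\log2m$. This proves (6). □

The first main result follows by optimizing (5).

**Theorem 14.** *Fix $\epsilon>0$. As $m\to\infty$, uniformly for $1\le k\le m^{1/8-\epsilon}$,*
$$\log M_k(m)\sim\bigl(c_k\,m\log^2(m/k^2)\bigr)^{1/3},$$
*where $c_k=k/3$ for even $k$ and $c_k=k/3-1/12$ for odd $k$.*

*Proof.* The right side is $\kappa X$, so the lower bound is Theorem 11.

For the upper bound put $x=(m/k^2)^{1/3}$ and $y=\lceil x/\log m\rceil$. Then $x\ge m^{1/4+2\epsilon/3}$, so Theorem 13 applies for large $m$. Moreover $k/\sqrt x\le m^{-\epsilon}$. Since $\sqrt m=kx^{3/2}$, the error term in (6) is

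$$O\Bigl(kx\Bigl[1+\frac k{\sqrt x}\log^2m+\Bigl(\frac k{\sqrt x}\Bigr)^{1/2}\log^{7/4}m\Bigr]\Bigr)=O(kx).$$

This is $o(\kappa X)$, because $\kappa X$ has order $kx\log^{2/3}m$.

To bound the main term, put

$$\theta=\frac{\log X}{\sqrt X},\qquad\alpha_p=2\log p-\theta\sqrt{3(p-1)},\qquad\beta_p=\log p-\theta\sqrt{p-1}.$$

Write $r'_p=2i+j\le2a+e$ with $j\in\{0,1\}$, and let $t^+=\max\{t,0\}$. Then

$$r'_p\log p-\theta\sigma(r'_p)\sqrt{p-1}=i\alpha_p+j\beta_p\le a\alpha_p^++e\beta_p^+.$$

The inequality is clear if $j\le e$. Otherwise $i\le a-1$, and we use $\beta_p\le\alpha_p/2\le\alpha_p^+$.

The numbers $\alpha_p$ and $\beta_p$ are positive exactly for $p$ below thresholds $(4/3+o(1))X$ and $(1+o(1))X$ respectively. Fact 2(3) therefore gives

$$\sum_p\alpha_p^+\sim\bigl(\tfrac83-\tfrac{16}9\bigr)X=\tfrac89X,\qquad\sum_p\beta_p^+\sim\bigl(1-\tfrac23\bigr)X=\tfrac13X.$$

By (2), $\theta\sqrt m\sim\frac23\kappa X$. Using (5), we conclude that

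$$\sum_pr'_p\log p\le\theta\sqrt m+\bigl(\tfrac13+o(1)\bigr)\kappa X=(1+o(1))\kappa X.\qquad\square$$

### 3.2 Arbitrarily Many Invariant Factors

For large $k$ the error term in (6) is no longer negligible. We use Lemma 8 in place of Lemma 7, at the cost of logarithmic factors.

**Theorem 15.** *For every prime $p$,*
$$r_p\sqrt{p-1}\le22\sqrt{\delta_ps_p}\,\log^{3/2}m.$$
*In particular, the spectrum of a Boolean function on $\mathbb Z_p^n$ with at most $m$ nonzero coefficients spans a space of dimension at most $22\sqrt{m/(p-1)}\,\log^{3/2}m$.*

*Proof.* Assume $r_p>0$, and put $R=\sqrt{28\delta_ps_p\log m/(p-1)}$. Let $pQ\le A<Q$, so that $\mathcal L_A$ is nonempty. If $\mathcal L_A$ is $\Phi$-stable, Lemma 8 bounds the expected number of active lines of $f_b$:

$$\sum_{L\in\mathcal L_A}\pi(L)\le28\,\delta_p\Phi^2\log m.$$

Observation 10 and Cauchy–Schwarz then give $|\mathcal L_A|\le\Phi R$.

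Consequently $\mathcal L_A$ is not $\Phi$-stable for $\Phi=|\mathcal L_A|/(2R)$. So there is $A'>A$ such that, with $j=\dim A'/A$,

$$|\mathcal L_{A'}|<\Bigl(1-\frac j{2R}\Bigr)|\mathcal L_A|.$$

In particular $j<2R$. Iterate from $A=pQ$ until $A=Q$. There are at most $m$ lines at the start and at least one before the last step. So the steps before the last add at most $2R\log m$ dimensions, and $r_p\le2R(1+\log m)\le4R\log m$. □

The term $\sqrt{m/p}$ cannot be lowered. For $z\in\mathbb Z_p^i$ and $h\in\mathbb Z_p^{p^i}$, the address function $f(z,h)=1[h_z=0]$ has at most $p^{2i+1}$ nonzero coefficients, and they span a space of dimension at least $p^i$.

**Theorem 16.** *Every Boolean function with at most $m$ nonzero Fourier coefficients on a finite Abelian group satisfies*
$$\sum_pr_p\sqrt p=O(\sqrt m\log^3m).$$
*Moreover, there are absolute constants $c,C>0$ such that for all $k\ge1$, with $k_*=\min\{k,\sqrt m\}$,*
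$$c\,(k_*m)^{1/3}\le\log M_k(m)\le C\,(k_*m)^{1/3}\log^4m.$$

*Proof.* For the first assertion, sum Theorem 15 over $p$ and apply Lemma 4 to the singletons, with $\omega=1+\log_2m$.

By Observation 1, $\log|Q|\le\log(2m)\sum_pr_p$. This gives the upper bound when $k\ge\sqrt m$. When $k<\sqrt m$, split the primes at $y=(m/k^2)^{1/3}\log^2m$:

$$\sum_pr_p\le ky+O\bigl(\sqrt{m/y}\,\log^3m\bigr)=O\bigl((km)^{1/3}\log^2m\bigr).$$

Theorem 11 gives the lower bound whenever $m\ge C_0k^2$, for a suitable constant $C_0$. If $C_0\le m<C_0k^2$, use $M_k(m)\ge M_{k'}(m)$ with $k'=\lfloor\sqrt{m/C_0}\rfloor$. If $m<C_0$, use $M_k(m)\ge2$. □

## 4 Applications

### 4.1 Linear Recurrences and Unary Automata

**Background.** A nondeterministic automaton is *unambiguous* if every word has at most one accepting path. More generally, an automaton with rational weights is *image-binary* if every word has total weight 0 or 1 [3]. Okhotin [9] showed that determinizing an $m$-state unary unambiguous automaton requires $\exp\Theta((m\log^2m)^{1/3})$ states in the worst case. We obtain the constant, and show that it stays the same when negative weights are allowed.

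**Theorem 17.** *Each of the following is $\exp\bigl((1+o(1))(\frac14m\log^2m)^{1/3}\bigr)$:*

1. *the longest eventual period of a 0/1 sequence satisfying a homogeneous linear recurrence of order $m$ with constant complex coefficients;*
2. *the worst-case size of the minimal deterministic automaton for an $m$-state unary image-binary automaton;*
3. *the same quantity for unambiguous automata.*

*Proof.* Write the characteristic polynomial of the recurrence as $z^jP(z)$ with $P(0)\ne0$. From index $j$ on, the windows of length $m-j$ lie in a finite set and evolve by an invertible map. So the sequence is periodic from there on, with least period $N$, say.

As a function on $\mathbb Z_N$, the periodic part has no nonzero period, and its characters correspond to roots of $P$. Hence $N\le M_1(m)$. By the Cayley–Hamilton theorem, the weights that an $m$-state unary automaton assigns to words satisfy such a recurrence. So $m+M_1(m)$ deterministic states suffice, and Theorem 14 gives all three upper bounds.

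For the lower bounds take $k=1$ in Theorem 11, and read $f$ along a generator of its domain. The result is the indicator of a disjoint union of residue classes with moduli $d_j\tau_j$. One cycle for each class, with one extra initial state, gives an unambiguous automaton. It has at most $m$ states by (3), and its language has least period $|Q|$. □

### 4.2 Circulant Matrices and CM Types

**Background.** The matrix $(f(x-x'))_{x,x'\in G}$ has rank $|T|$ and has $|Q|$ distinct rows. Such ranks occur in the theory of complex multiplication.

Let $G$ be the Galois group of an Abelian CM field, with complex conjugation $\iota$. A *CM type* is a set $\Psi$ with $G=\Psi\sqcup(\iota+\Psi)$. It is *primitive* if $1_\Psi$ has no nonzero period. Its *rank* is the dimension of the span of the translates of $1_\Psi$ [5], and equals the dimension of the Mumford–Tate group of the associated Abelian varieties.

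For primitive types of arbitrary CM fields of degree $N$, Ribet [10] proved that the rank is at least $1+\log_2N$; see Mai [7] for further bounds. For Abelian fields the rank must be considerably larger.

**Theorem 18.** *As $N\to\infty$, an $N\times N$ circulant 0/1 matrix with distinct rows has rank at least*
$$\Bigl(\frac49-o(1)\Bigr)\frac{(\log N)^3}{(\log\log N)^2}.$$
*The same bound holds for a primitive CM type of a cyclic CM field of degree $N$. In both cases the constant $4/9$ is best possible. A primitive type of any Abelian CM field of degree $N$ has rank $\Omega\bigl((\log N)^2/(\log\log N)^8\bigr)$, and the exponent 2 is best possible.*

*Proof.* Let $m$ be the rank, so that $|T|=m$ and $|Q|=N$. We may assume $m\le(\log N)^3$, and then $\log m\le3\log\log N$. The lower bounds follow from Theorem 14 with $k=1$ and from Theorem 16.

For circulants, the function of Theorem 11, taken modulo its periods, attains the constant.

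For CM types, let $f$ be a nonconstant Boolean function with no nonzero period on a group $G'$ of odd order. On $\mathbb Z_2\oplus G'$ put

$$F(s,x)=\tfrac12+(-1)^s\bigl(f(x)-\tfrac12\bigr).$$

Then $F$ is the indicator of a CM type for $\iota=(1,0)$, and it has at most one more nonzero coefficient than $f$. It is primitive, since $f(x+h)=1-f(x)$ cannot hold for all $x$ when $h$ has odd order. The pair $(\mathbb Z_2\oplus G',\iota)$ is realized by the compositum of an imaginary quadratic field and an Abelian field with group $G'$.

Taking $f$ from Theorem 11 with $k=1$ gives the constant $4/9$. Taking the address function over $\mathbb Z_3$ gives the exponent 2. In each case we first pass to the quotient by the periods. □

**Open Problems.** We have the exact constant only for $k\le m^{1/8-\epsilon}$, and only for the best group with $k$ invariant factors. Two questions remain.

- Theorem 11 holds whenever $k=o(\sqrt m)$. Is it asymptotically optimal throughout that range?
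- For a *given* Abelian group, what is the least size of the spectrum of a Boolean function with no nonzero period? Theorem 16 gives $(\sum_pr_p\sqrt p)^2$ as a lower bound, up to logarithmic factors. Our matching constructions need a small subgroup to serve as the address, which a given group may lack.
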